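# On the Joint Secrecy Capacity of More Capable Broadcast Channels With Message Cognition: A Tight Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wiretap broadcast channel with message cognition when both legitimate receivers are more capable than the eavesdropper. A single-letter region has been stated to be its joint secrecy capacity region. We ask what this region determines about the capacity region when no public message is sent. It is an inner bound with the correct intercepts on the two axes, and we show that, up to scaling, this is the only relation between them. Every nested pair of convex rate regions with common intercepts is approximated, after scaling, by the single-letter and capacity regions of a finite channel in this class. This remains true for the $k$-letter region with any fixed $k$, on a channel that depends on $k$. In particular, the stated formula and the Chia–El Gamal lower bound can lose a factor arbitrarily close to two on this class, and they never lose more. The gain comes from delay diversity. In contrast, the individual secrecy capacity region for the two individual messages has a single-letter form on this class, provided that each receiver has positive secrecy capacity.

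**Index Terms:** broadcast channel, message cognition, joint secrecy, individual secrecy, more capable channels, delay diversity.

## I. Introduction

Wyner found the secrecy capacity of the degraded wiretap channel in [3], and Csiszár and Körner treated the general case in [4]. They also showed that no auxiliary random variable is needed if the legitimate receiver is *more capable* than the eavesdropper in the sense of [5]. Thus, with one receiver, this ordering gives the same formula as the stronger *less noisy* ordering.

Chia and El Gamal [6] studied a confidential message intended for two receivers. They derived a lower bound from indirect decoding and Marton coding, and proved it tight when both receivers are less noisy than the eavesdropper. The broadcast channel (BC) in which each receiver knows the message of the other was studied under secrecy constraints in [7], [8]. Mansour, Schaefer and Boche [1], [2] compared joint and individual secrecy for this channel and stated single-letter capacity regions for more capable receivers. Their converse produces one conditioning variable per receiver, and then removes both.

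This suggests a question. Two more capable receivers may need different input distributions to gain an advantage over the eavesdropper. Must the transmitter then compromise between them? More generally, *what does the single-letter region say about the capacity region?*

We answer this question up to scaling, for confidential messages. The single-letter region is an inner bound that has the correct intercepts, and every pair of convex regions with these two properties can be approximated. In the extreme case, the single-letter region is almost the time-sharing triangle, while the capacity region is almost the full square. Hence Theorems 5 and 6 and Corollary 2 of [1] do not hold as stated. We also show that the joint secrecy formula of [1] is always correct within a factor of two.

Several single-letter schemes are known to be suboptimal. Without secrecy, this was shown for superposition coding with three more capable receivers in [9], for superposition coding with degraded message sets in [10], and for Marton's region in [11]. With several eavesdroppers, the direct extension of the Csiszár–Körner formula is suboptimal [12]. We are not aware of an earlier example with one eavesdropper and two more capable receivers, or of a determination of the worst-case loss there.

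Our construction borrows ideas from fading channels. Signal levels are modeled as in [13]. The monotonicity property in Lemma 2 is an exact finite counterpart of the aligned image bounds of Davoodi and Jafar [14]. The input process is delay diversity [15]. The fact that a two-tap fading channel is governed at high signal-to-noise ratio by the larger of its two mean logarithmic gains appears in [16]. Here we combine this effect with a smoothing argument, which shows that no short block can imitate it.

Section II gives the model, the factor-two bound and a small example. Section III analyzes a class of two-antenna channels. Section IV contains the characterization under joint secrecy, and Section V treats individual secrecy.

### Notation

We write $X^n=(X_1,\dots,X_n)$, $X_i^n=(X_i,\dots,X_n)$ and $x^+=\max\{x,0\}$. The set of integers from $a$ to $b$ is $[a:b]$, and $\vee$ is the coordinatewise maximum.

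A *region* is a nonempty, compact, convex subset of $\mathbb R_+^2$ that is closed under decreasing coordinates. Its *intercepts* are the maxima of the two coordinates. The smallest region containing a bounded set $\mathcal E$ is $\langle\mathcal E\rangle$. The Hausdorff distance in the maximum norm is $\operatorname{dist}$.

## II. Wiretap BC With Message Cognition and More Capable Receivers

### A. System Model and Channel Comparison

We use the model of [1]. The channel $Q(y_1,y_2,z|x)$ is memoryless with finite alphabets. A stochastic encoder maps independent uniform messages $M_c,M_0,M_1,M_2$, of rates $R_c,R_0,R_1,R_2$, to $X^n$. Receiver $Y_1$ knows $M_2$ and decodes $(M_c,M_0,M_1)$. Receiver $Y_2$ knows $M_1$ and decodes $(M_c,M_0,M_2)$. The eavesdropper $Z$ decodes the public message $M_c$.

The average error probability must vanish, and one of the following criteria must hold.

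**1. Joint Secrecy:** $I(M_0M_1M_2;Z^n)\to0$.

**2. Individual Secrecy:** $I(M_0M_j;Z^n)\to0$ for $j=1,2$.

Each capacity region is the closure of the set of achievable rates. It depends only on the three marginal channels.

**Definition 1.** $Y$ is *more capable* than $Z$ if $I(X;Y)\ge I(X;Z)$ for every input distribution. It is *less noisy* than $Z$ if $I(U;Y)\ge I(U;Z)$ whenever $U-X-(Y,Z)$. We call the wiretap BC *more capable* if both $Y_1$ and $Y_2$ are more capable than $Z$.

### B. Single-Letter and Multi-Letter Regions

Define
$$D_j(X^k|U)=I(X^k;Y_j^k|U)-I(X^k;Z^k|U),$$
where $U$ is omitted if it is constant. Let
$$\mathcal S_k=\Big\langle\Big\{\tfrac1k\big(D_1(X^k),D_2(X^k)\big)\Big\}\Big\rangle,\qquad \mathcal C=\overline{\bigcup_{k\ge1}\mathcal S_k},$$
where $X^k$ ranges over all distributions. We call $\mathcal S_1$ the *single-letter region*. The next lemma collects standard facts, cf. [2], [4].

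**Lemma 1.** *For a more capable wiretap BC, the following hold.*

*(a) With $K_i^j=(Y_j^{i-1},Z_{i+1}^n)$,*
$$D_j(X^n)=\sum_{i=1}^nD_j(X_i|K_i^j)\ge0.\tag{1}$$

*(b) If $(U,V)-X^k-(Y_1^k,Y_2^k,Z^k)$, then*
$$I(V;Y_j^k|U)-I(V;Z^k|U)\le D_j(X^k|U).\tag{2}$$

*(c) The quadruple $(0,R_0,R_1,R_2)$ is in the joint secrecy capacity region if and only if $(R_0+R_1,R_0+R_2)\in\mathcal C$. The set $\mathcal C$ is a region with the same intercepts as $\mathcal S_1$.*

*Proof:* See Appendix A. ∎

For $Y_1$ more capable than $Z$ and $Y_2$ arbitrary, [1, Theorem 5] states that the joint secrecy capacity region is given by
$$\begin{aligned}
R_c&\le I(U;Z),\\
R_0+R_1&\le I(X;Y_1|U)-I(X;Z|U),\\
R_0+R_2&\le I(V;Y_2|U)-I(V;Z|U),\\
R_c+R_0+R_1&\le I(X;Y_1)-I(X;Z|U),\\
R_c+R_0+R_2&\le I(V;Y_2)-I(V;Z|U),
\end{aligned}\tag{3}$$
for some $U-V-X-(Y_1,Y_2,Z)$.

**Remark 1.** On a more capable wiretap BC with $R_c=0$, (3) says exactly that $(R_0+R_1,R_0+R_2)\in\mathcal S_1$. This follows from (2) and the choice $V=X$. The Marton-type bounds in [1, Proposition 1] and [6, Theorem 1] also limit the rate of receiver $j$ by an expression of the form on the left of (2), with the same $U$ for both receivers. So these bounds, applied to blocks of $k$ letters, give no pair outside $\mathcal S_k$.

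**Proposition 1.** *Let $Y_1$ be more capable than $Z$, and let $Y_2$ be arbitrary. If $(R_c,R_0,R_1,R_2)$ is achievable under joint secrecy, then $\frac12(R_c,R_0,R_1,R_2)$ satisfies (3) for some $(U,V,X)$.*

*Proof:* Fix $j$. By averaging, the message known to receiver $j$ has a value for which both the error probability and the leakage of $(M_0,M_j)$ vanish. Fixing that value gives a code for the BC with confidential messages $(Y_j,Z)$. By [4], there is a chain $U_j-V_j-X_j$ such that
$$R_c\le\min\{I(U_j;Y_j),I(U_j;Z)\},\qquad R_0+R_j\le I(V_j;Y_j|U_j)-I(V_j;Z|U_j).$$

Let $J$ be uniform on $\{1,2\}$, and put $U=(J,U_J)$ and $X=X_J$. Let $V=U$ if $J=1$ and $V=(U,V_2)$ if $J=2$. Each of $I(U;Y_1)$, $I(U;Y_2)$ and $I(U;Z)$ is at least $R_c/2$, which gives the first bound in (3). The second holds because $Y_1$ is more capable than $Z$, and the third holds by construction. Adding $R_c/2\le I(U;Y_j)$ to these two gives the last two. ∎

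### C. An Example With Eight Inputs

A small channel already has $\mathcal C\ne\mathcal S_1$. Let $X=(A,B,C)$ consist of three bits. Each node observes a uniformly chosen entry of its row below, and is told which entry was chosen.

| Node | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $Z$ | nothing | $B$ | $(A,B)$ | $(B,C)$ | $(A,B,C)$ |
| $Y_1$ | $A$ | $B$ | $B$ | $(A,B,C)$ | $(A,B,C)$ |
| $Y_2$ | nothing | $(A,B)$ | $(A,B)$ | $(B,C)$ | $(B,C)$ |

Subtracting rows gives
$$5D_1(X)=I(A;B)+H(A|BC),\qquad 5D_2(X)=I(A;C|B).$$
Both are nonnegative, so the channel is more capable. Their sum is $H(A)$, so $r_1+r_2\le1/5$ bit on $\mathcal S_1$.

Now take independent uniform bits $V_1,V_2,W$ and send
$$X_1=(V_1,\;V_1\oplus W,\;V_1),\qquad X_2=(V_2,\;0,\;V_2\oplus W).$$
An entry of $X_1$ and an entry of $X_2$ share one bit if both determine $W$, and are independent otherwise. Therefore
$$\begin{aligned}
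I(X^2;Z^2)&=\tfrac75+\tfrac45-\tfrac35\cdot\tfrac15=\tfrac{52}{25},\\
I(X^2;Y_1^2)&=\tfrac75+1-\tfrac25\cdot\tfrac25=\tfrac{56}{25},\\
I(X^2;Y_2^2)&=\tfrac85+\tfrac45=\tfrac{60}{25}.
\end{aligned}$$
Thus $(2/25,4/25)\in\mathcal C$, and its sum rate $6/25$ exceeds $1/5$.

## III. A Class of More Capable Channels With Two Antennas

In this section we construct channels for which both $\mathcal S_k$ and $\mathcal C$ can be found up to a small error. All logarithms are to the base $q$.

### A. Channel Model

Fix positive integers $d,w,L$ and $q\ge2$, and put
$$N=L+w+d+1,\qquad\gamma=N\log_q2.$$
Two antennas send strings $A,B\in[1:q]^N$. We write $A[\ell]$ for the prefix of $A$ of length $\ell$, which is empty if $\ell\le0$.

Let $h_0,\dots,h_{N-1}$ be independent, uniformly random functions from pairs of strings of length at most $N$ to $[1:q]$. For *signal levels* $m,m'\in[0:N]$, the observation $G(m,m')$ consists of these functions and the values
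$$h_r\big(A[m-r],\,B[m'-r]\big),\qquad r\in[0:N-1].\tag{4}$$
One may think of (4) as the digits of a sum of two faded signals, where the digit at height $r$ depends on all input digits that arrive at height $r$ or above.

**Definition 2.** Let $\mathcal T$ be a finite set of *modes*. Each mode $t$ has two gain vectors $a^t,b^t\in[0:d]^2$. The *two-antenna channel* has input $X=(T,A,B)$ with $T\in\mathcal T$, and marginal outputs
$$Z=\big(T,\alpha,\beta,\;G(\alpha,\beta)\big),\qquad Y_j=\big(T,\alpha,\beta,\;G(\alpha+a_j^T,\;\beta+b_j^T)\big).$$
The fading levels $\alpha,\beta$ are independent and uniform on $[L+1:L+w]$. They and the functions $h_r$ are drawn afresh for every node and every channel use, independently of the input.

All alphabets are finite. Receiver $j$ hears the first antenna $a_j^t$ levels better than the eavesdropper, and the second antenna $b_j^t$ levels better.

**Lemma 2.** *Fix any joint distribution of $(A_i,B_i)_{i=1}^k$. For a vector of levels $\mathbf m=(m_1,m_1',\dots,m_k,m_k')$, let $F(\mathbf m)$ be the mutual information between these inputs and the observations $G_i(m_i,m_i')$, $i\in[1:k]$, formed with independent functions. Let $e_i,e_i'$ be the two unit vectors of letter $i$.*

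*(a) $F$ is nondecreasing in every coordinate.*

*(b) $F(\mathbf m+e_i+e_i')\le F(\mathbf m)+1$ for $\mathbf m\in[0:N-1]^{2k}$.*

*(c) If $A$ is uniform and independent of $B$, then $I(A;G(m,m')|B)\ge m-\gamma$. The same holds with the antennas exchanged.*

*Proof:* See Appendix B. ∎

### B. Short Blocks and the Capacity Region

**Theorem 1.** *The two-antenna channel is more capable. For every $k\ge1$,*
$$\operatorname{dist}\Big(\mathcal S_k,\;\big\langle\{a^t,b^t:t\in\mathcal T\}\big\rangle\Big)\le\max\Big\{\frac{6kd^2}{w},\,\gamma\Big\},\tag{5}$$
*whereas*
$$\operatorname{dist}\Big(\mathcal C,\;\big\langle\{a^t\vee b^t:t\in\mathcal T\}\big\rangle\Big)\le\frac{w^2}{2L}+\gamma.\tag{6}$$

So on a short block the transmitter can do little more than choose between the antennas. On a long block, each receiver obtains almost the gain of its better antenna.

*Proof:* Put $\mu=\mathbb E\alpha=\mathbb E\beta$ and $c^t=a^t\vee b^t$.

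**1. Channel Comparison and Outer Bound on $\mathcal C$:** Let $F_t$ be the function of Lemma 2 for $k=1$ and the law of $(A,B)$ given $T=t$. Every node observes $T$, so
$$D_j(X)=\sum_t\mathbb P[T=t]\;\mathbb E\big[F_t(\alpha+a_j^t,\beta+b_j^t)-F_t(\alpha,\beta)\big].$$
This is nonnegative by Lemma 2(a), so the channel is more capable. Parts (a) and (b) also give
$$F_t(\alpha+a_j^t,\beta+b_j^t)\le F_t(\alpha+c_j^t,\beta+c_j^t)\le F_t(\alpha,\beta)+c_j^t.$$
Hence $D_j(X)\le\mathbb E\,c_j^T$ for every input law. Applying this to each term of (1) gives $D_j(X^n)\le\sum_i\mathbb E\,c_j^{T_i}$. Therefore $\mathcal C\subseteq\langle\{c^t\}\rangle$.

**2. Outer Bound on $\mathcal S_k$:** Every node observes $T^k$, so by convexity we may fix the modes $t_1,\dots,t_k$. Let $F$ be as in Lemma 2, and let $\mathbf s=(\alpha_1,\beta_1,\dots,\alpha_k,\beta_k)$. Then
$$D_j(X^k)=\mathbb E\big[F(\mathbf s+\mathbf u_j)-F(\mathbf s)\big],\qquad\mathbf u_j=\sum_{i=1}^k\big(a_j^{t_i}e_i+b_j^{t_i}e_i'\big).$$
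For a unit vector $e$ and $\mathbf u\in[0:d]^{2k}$, define
$$g_e(\mathbf u)=\mathbb E\big[F(\mathbf s+\mathbf u+e)-F(\mathbf s+\mathbf u)\big].$$
By Lemma 2(a) and (b), the increment inside the expectation lies in $[0,1]$. The total variation distance between $\mathbf s+\mathbf u$ and $\mathbf s$ is at most $\|\mathbf u\|_1/w$. With $\eta=2kd/w$, it follows that
$$|g_e(\mathbf u)-g_e(0)|\le\eta.\tag{7}$$

Put $\theta_i=g_{e_i}(0)\in[0,1]$. Lemma 2(b) gives $g_{e_i}(0)+g_{e_i'}(e_i)\le1$. By (7), we get $g_{e_i'}(0)\le1-\theta_i+\eta$. Now move from $0$ to $\mathbf u_j$ in unit steps and apply (7) at each step. This yields
$$D_j(X^k)\le\sum_{i=1}^k\Big[\theta_ia_j^{t_i}+(1-\theta_i)b_j^{t_i}+3d\eta\Big].\tag{8}$$
The weights $\theta_i$ do not depend on $j$. So every point of $\mathcal S_k$ is within $3d\eta=6kd^2/w$ of $\langle\{a^t,b^t\}\rangle$.

**3. Inner Bound on $\mathcal S_k$:** Fix a mode $t$, let $A$ be uniform, and let $B$ be constant. The eavesdropper's observation depends on the input only through $A[\alpha]$, so $I(X;Z)\le\mu$. Lemma 2(c) gives $I(X;Y_j)\ge\mu+a_j^t-\gamma$. Thus $D_j(X)\ge(a_j^t-\gamma)^+$ for both $j$. Exchanging the antennas gives the same for $b^t$. Since $\mathcal S_1\subseteq\mathcal S_k$, this completes the proof of (5).

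**4. Delay Diversity at the Legitimate Receivers:** Fix a mode $t$. Let $W_1,\dots,W_{n+1}$ be independent uniform strings, and send
$$X_i=(t,\;W_i,\;W_{i+1}),\qquad i\in[1:n].$$
Expanding from the last string to the first and using Lemma 2(c),
$$\begin{aligned}
I(X^n;Y_j^n)&\ge\sum_{i=1}^nI(W_i;Y_j^n|W_{i+1}^{n+1})\\
&\ge\sum_{i=1}^nI(W_i;Y_{ji}|W_{i+1})\;\ge\; n(\mu+a_j^t-\gamma).
\end{aligned}$$
Expanding from the first string to the last gives instead
$$I(X^n;Y_j^n)\ge\sum_{i=1}^nI(W_{i+1};Y_{ji}|W_i)\ge n(\mu+b_j^t-\gamma).$$
Both bounds hold for the same input, so
$$I(X^n;Y_j^n)\ge n(\mu+c_j^t-\gamma),\qquad j=1,2.\tag{9}$$

**5. Delay Diversity at the Eavesdropper:** We must show that the eavesdropper gains little from the fluctuations of its two fading levels. Given these levels, define $\ell_1=0$ and
$$y_i=\ell_i+\beta_i-\alpha_i,\qquad\ell_{i+1}=\min\{L,\,y_i^+\},\qquad o_i=(y_i-L)^+.$$
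Reveal the prefixes $W_i[\ell_i]$ for $i\in[1:n+1]$. Their entropy is $\sum_i\ell_i$. Given these prefixes and the functions, the value of $h_r$ at time $i$ is determined once
$$r\ge\max\{\alpha_i-\ell_i,\;\beta_i-\ell_{i+1}\}=\alpha_i-\ell_i+o_i.$$
The right side is positive because $\alpha_i>L\ge\ell_i$. It bounds the number of undetermined values at time $i$, and each such value has entropy at most one. Adding these contributions and averaging over the fading levels,
$$I(X^n;Z^n)\le\mathbb E\Big[\ell_{n+1}+\sum_{i=1}^n(\alpha_i+o_i)\Big]\le L+n\mu+\sum_{i=1}^n\mathbb E\,o_i.\tag{10}$$

Checking the cases $y_i<0$, $0\le y_i\le L$ and $y_i>L$ shows that $\ell_{i+1}^2\le y_i^2-2Lo_i$. The increment $\beta_i-\alpha_i$ is independent of $\ell_i$, has mean zero, and has modulus at most $w$. Hence
$$\mathbb E\,\ell_{i+1}^2\le\mathbb E\,\ell_i^2+w^2-2L\,\mathbb E\,o_i.$$
Summing over $i$ gives $\sum_i\mathbb E\,o_i\le nw^2/(2L)$. Together with (9) and (10),
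$$\frac1nD_j(X^n)\ge c_j^t-\gamma-\frac{w^2}{2L}-\frac Ln,\qquad j=1,2.$$
Let $n\to\infty$. Since $\mathcal C$ is a region, this bound and Step 1 prove (6). ∎

## IV. The Joint Secrecy Capacity Region

### A. All Possible Pairs of Regions

**Theorem 2.** *For two regions $\mathcal P$ and $\mathcal Q$, the following are equivalent.*

1. *$\mathcal P\subseteq\mathcal Q$, and $\mathcal P$ and $\mathcal Q$ have the same intercepts.*
2. *For every $\epsilon>0$, there are a finite more capable wiretap BC and a scale $\sigma>0$ such that*
$$\operatorname{dist}(\mathcal S_1/\sigma,\mathcal P)\le\epsilon,\qquad\operatorname{dist}(\mathcal C/\sigma,\mathcal Q)\le\epsilon.$$
3. *For every $\epsilon>0$ and $k\ge1$, the channel and scale in 2) can be chosen so that also $\operatorname{dist}(\mathcal S_\kappa/\sigma,\mathcal P)\le\epsilon$ for all $\kappa\le k$.*

*Proof:* Clearly 3) implies 2). Inclusion and equality of intercepts survive scaling and Hausdorff limits, so 2) implies 1) by Lemma 1(c).

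Assume 1), and let $\sigma=2/\epsilon$. We use a two-antenna channel with two kinds of modes:

- For each integer point $v\in\sigma\mathcal P$, take a mode with $a^t=b^t=v$.
- For each integer point $v\in\sigma\mathcal Q$, take a mode with $a^t=(v_1,0)$ and $b^t=(0,v_2)$.

The gain vectors of the second kind lie in $\sigma\mathcal P$, because the intercepts agree. Since also $\mathcal P\subseteq\mathcal Q$,
$$\langle\{a^t,b^t\}\rangle=\langle\sigma\mathcal P\cap\mathbb Z^2\rangle,\qquad\langle\{a^t\vee b^t\}\rangle=\langle\sigma\mathcal Q\cap\mathbb Z^2\rangle.$$
Rounding coordinates down shows that these regions are within distance one of $\sigma\mathcal P$ and $\sigma\mathcal Q$, respectively.

Let $d\ge1$ be an integer bounding all gains, and choose
$$w=6kd^2,\qquad L=w^2,\qquad q=4^N.$$
Then $\gamma=1/2$. The right side of (6) equals one, and that of (5) is at most one for every block length $\kappa\le k$. After division by $\sigma$, all required distances are at most $2/\sigma=\epsilon$. A change of the logarithm base only changes the scale. ∎

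**Corollary 1.** *For every $k\ge1$ and $\epsilon\in(0,1)$, there is a finite more capable wiretap BC such that, in suitable units,*
$$[0,1-\epsilon]^2\subseteq\mathcal C\subseteq[0,1]^2,\qquad\mathcal S_\kappa\subseteq\{r_1+r_2\le1+\epsilon\}\quad\text{for all }\kappa\le k.$$
*Its secrecy capacity for $M_0$ alone is at least $1-\epsilon$. The lower bound of [6, Theorem 1], applied to blocks of at most $k$ letters, is at most $(1+\epsilon)/2$. In particular, the constant $\frac12$ in Proposition 1 is best possible.*

*Proof:* Use Theorem 1 with $d=1$ and the single mode $a=(1,0)$, $b=(0,1)$. Take $w$ large, then $L$ large, then $q$ large. The inclusion in $[0,1]^2$ is Step 1 of its proof. The statements about $M_0$ follow from Lemma 1(c) and Remark 1. ∎

**Remark 2.** The bound of [6] includes time sharing between the optimal inputs of the two receivers. So on a more capable wiretap BC it is at least half the capacity, and its worst-case loss on this class is exactly a factor of two.

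### B. Discussion

1. The converse in [1] replaces each conditioning variable $K^j$ by its best value. Doing so changes the distribution of $(U,X)$, and it can change it differently for the two receivers. The corresponding inequality is [1, Lemma 3]. For $V=X$ and constant $U^1,U^2$, it reads $D_j(X|K)\le D_j(X)$. This is equivalent to $I(K;Y_j)\ge I(K;Z)$, which is the less noisy condition.

2. For two less noisy receivers, (1) does give $\mathcal C=\mathcal S_1$, in agreement with [1] and [6]. Thus the two orderings, which lead to the same formula for one receiver, behave very differently for two.

3. When only $M_0$ is sent, joint and individual secrecy coincide. The individual secrecy formula in [1, Theorem 6] then reduces to $(R_0,R_0)\in\mathcal S_1$. By Corollary 1, it can also lose a factor arbitrarily close to two.

4. The alphabets in Theorem 2 grow with $k$ and $1/\epsilon$. The theorem does not give the worst loss for a fixed alphabet size.

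## V. The Individual Secrecy Capacity Region

We now set $R_c=R_0=0$. Under individual secrecy, only the excess of the longer message over the shorter one needs wiretap protection. As a result, only one of the two conditioning variables enters the converse. The coding scheme below is the superposition scheme of [8].

**Theorem 3.** *Consider a more capable wiretap BC with $\max_XD_j(X)>0$ for $j=1,2$, and let $R_c=R_0=0$. A pair with $R_1\ge R_2\ge0$ is in the individual secrecy capacity region if and only if*
$$R_1\le I(X;Y_1),\qquad R_2\le I(X;Y_2),\qquad R_1-R_2\le D_1(X|U)\tag{11}$$
*for some $U-X-(Y_1,Y_2,Z)$. For $R_2\ge R_1$, exchange the indices.*

*Proof:* **1. Coding Scheme:** Split $M_1=(M_1',M_1'')$, where $M_1'$ has the size of $M_2$, and let $M_\oplus=M_1'\oplus M_2$. A part of $M_\oplus$ of rate $\rho\in[0,R_2]$ selects a cloud center $U^n$. The rest of $M_\oplus$, the message $M_1''$ and a dummy index of rate $r\ge0$ select a satellite $X^n$.

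By the packing and resolvability bounds for superposition codes ([17]; see also the direct part of [1, Theorem 6]), decoding is reliable and $I(M_1'';Z^n)\to0$ if, for $j=1,2$,
$$R_j+r<I(X;Y_j),\qquad R_j-\rho+r<I(X;Y_j|U),\qquad R_2-\rho+r>I(X;Z|U).\tag{12}$$
Each of $M_1'$ and $M_2$ is independent of $(M_\oplus,M_1'',Z^n)$. So (12) implies individual secrecy.

**2. Choice of Rates:** Time sharing between the maximizers of $D_1$ and $D_2$ gives a pair $(U',X')$ with $D_j(X'|U')>0$ for both $j$. Mix it into $(U,X)$ with a small weight $\lambda$, include the mixing variable in $U$, and multiply the rates by $1-\lambda$. We may therefore assume that (11) is strict and that $D_2(X|U)>0$.

Write $z=I(X;Z|U)$ and take a small $\delta>0$. If $R_2>z$, choose $r=0$ and $\rho=R_2-z-\delta$. Otherwise, choose $\rho=0$ and $r=z+\delta-R_2$. In both cases (12) holds.

**3. Converse:** Fano's inequality gives
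$$nR_j\le I(M_1M_2;Y_j^n)+o(n)\le\sum_{i=1}^nI(X_i;Y_{ji})+o(n).$$
Secrecy of $M_1$ gives $I(M_1M_2;Z^n)\le nR_2+o(n)$. Hence, by (2) and (1),
$$n(R_1-R_2)\le D_1(X^n)+o(n)=\sum_{i=1}^nD_1(X_i|K_i^1)+o(n).$$
Let $J$ be uniform on $[1:n]$, and put $X=X_J$ and $U=(J,K_J^1)$. By concavity of mutual information, (11) holds up to $o(1)$. Carathéodory's theorem allows $|\mathcal U|\le|\mathcal X|+1$ while preserving the law of $X$ and $D_1(X|U)$. Passing to a convergent subsequence completes the proof. ∎

## VI. Conclusion

For two more capable receivers and no public message, the single-letter joint secrecy region is an inner bound with the correct intercepts. Up to scaling and approximation, these two properties characterize the possible pairs of single-letter and capacity regions. The worst-case loss is a factor of two, even if the input is optimized over blocks of any fixed length. Under individual secrecy with only the two individual messages, a single-letter description holds when both secrecy capacities are positive. With $K\ge3$ more capable receivers, time sharing loses at most a factor of $K$, and we do not know whether the single-letter region can lose that much.

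## Appendix

### A. Proof of Lemma 1

(a) Replace $Z_i$ by $Y_{ji}$ one position at a time. Memorylessness gives
$$I(X^n;Y_j^iZ_{i+1}^n)-I(X^n;Y_j^{i-1}Z_i^n)=I(X_i;Y_{ji}|K_i^j)-I(X_i;Z_i|K_i^j).$$
Summing over $i$ gives the identity. Each term is nonnegative, because $K_i^j-X_i-(Y_{ji},Z_i)$ and $Y_j$ is more capable than $Z$.

(b) The left side of (2) equals $D_j(X^k|U)-D_j(X^k|UV)$. The subtracted term is nonnegative by (a).

(c) Let $M=(M_0,M_1,M_2)$. Fano's inequality, joint secrecy and (2) give
$$n(R_0+R_j)\le I(M;Y_j^n)-I(M;Z^n)+o(n)\le D_j(X^n)+o(n).$$
This proves the converse.

For achievability, fix a law of $X^k$ and use the wiretap code of [1], [2] on the $k$-fold channel. It has one independent codeword for each $(m_0,m_1,m_2)$ and each value of a dummy index. A dummy rate slightly above $\frac1kI(X^k;Z^k)$ gives strong joint secrecy [17]. Receiver $j$ uses its known message and decodes reliably if $R_0+R_j<\frac1kD_j(X^k)$. If $R_0+R_j=0$, it has nothing to decode.

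The quantities $D_j$ add over independent blocks. So rational convex combinations are realized on longer blocks, which proves that $\mathcal C$ is convex and that all of it is achievable. Finally, (1) gives $D_j(X^n)\le n\max_XD_j(X)$. Hence $\mathcal C$ is bounded and has the intercepts of $\mathcal S_1$. ∎

### B. Proof of Lemma 2

The functions are independent of the inputs. So $F$ is the conditional entropy of all values in (4) given all functions.

(a) Raising a level lengthens the arguments of some functions. Change these arguments one at a time, and condition on all other functions and their values. It then suffices to prove
$$H(h(P')|h)\ge H(h(P)|h),\tag{13}$$
where $P$ is a function of $P'$, and $h$ is a uniformly random function independent of $P'$.

Fix $y\in[1:q]$, and let $\xi_x$ be the indicator of $h(x)=y$. These indicators are independent Bernoulli variables with mean $1/q$. For each value $c$ in the support of $P$, draw $x_c$ from the law of $P'$ given $P=c$, independently of $h$. The points $x_c$ are distinct. Therefore
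$$S=\sum_c\mathbb P[P=c]\,\xi_{x_c}$$
has the same distribution as $\mathbb P[h(P)=y\,|\,h]$. Moreover,
$$\mathbb E[S\,|\,h]=\sum_x\mathbb P[P'=x]\,\xi_x=\mathbb P[h(P')=y\,|\,h].$$
The function $\psi(s)=-s\log s$ is concave, so $\mathbb E\,\psi(\mathbb E[S|h])\ge\mathbb E\,\psi(S)$. Summing over $y$ proves (13).

(b) The components of $G(m+1,m'+1)$ with $r\in[1:N-1]$ form the same channel as the components of $G(m,m')$ with $r\in[0:N-2]$. The remaining value, with $r=0$, has entropy at most one.

(c) Fix $\ell\in[1:m]$. Given $B$ and $A[\ell-1]$, list the candidates for the $\ell$-th symbol of $A$ that agree with the observed value of $h_{m-\ell}$. The true symbol is on the list. Each of the other $q-1$ symbols is on it with probability $1/q$, so the expected list size is less than two. By Jensen's inequality,
$$H\big(A[\ell]\,\big|\,A[\ell-1],B,G(m,m')\big)\le\log_q2.$$
Summing over $\ell$ gives $H(A[m]\,|\,B,G(m,m'))\le\gamma$. Since $H(A[m]\,|\,B)=m$, the claim follows. ∎
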